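# Sharp thresholds for the ergodicity of unit root autoregressions with level-dependent short-run dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meitz and Saikkonen (2022) showed that an autoregression with one unit root is subgeometrically ergodic when a pull of order $|u|^{1-\rho}$ acts on its filtered level $u$. We determine how much the coefficients of the lagged differences may vary with $u$, assuming IID errors with a smooth positive density and four moments. For $1<\rho<2$, their rates survive every bounded perturbation of size $o(|u|^{-(\rho-1)/2})$. In models of order at least three, a perturbation of size $O(|u|^{-(\rho-1)/2})$ can make the process transient, and we compute the critical amplitude. In second-order models with symmetric errors the critical exponent is $(\rho-1)/3$ instead. The effect behind these thresholds can also replace the pull. For symmetric errors and every order above one, we construct homoskedastic autoregressions without intercept whose coefficients sum to one at every level, but which are geometrically or subgeometrically ergodic.

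**JEL classification:** C22

**Keywords:** Nonlinear autoregressive model, unit root, subgeometric ergodicity, transience, noise-induced drift.

## 1 Introduction

The stationarity of a nonlinear autoregression is usually decided by its behavior far from the origin. If an autoregressive root tends to unity there, one asks whether a restoring force remains. Meitz and Saikkonen (2022), henceforth MS, turned this idea into theorems for models of arbitrary order $p$. Their leading case is
$$\Delta y_t=\sum_{j=1}^{p-1}\pi_j\Delta y_{t-j}+h(u_{t-1})+\varepsilon_t,\qquad u_t=y_t-\sum_{j=1}^{p-1}\pi_jy_{t-j},\tag{1}$$
where $h$ pulls towards zero with strength at least $r|u|^{1-\rho}$. Further dependence on the lags is allowed through a remainder which, for $\rho\ge1$, must be uniformly negligible relative to the pull. This excludes a standard feature of smooth transition models, namely short-run coefficients that change with the transition variable. MS note one excluded model of this kind in their Section 5.3.

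The aim of this paper is to find how far this restriction can be relaxed. We replace $\pi_j$ in the first equation of (1) by $\pi_j+\theta_j(u_{t-1})$, with $\theta$ bounded and measurable, and assume a smooth positive error density with four moments. Let $1<\rho<2$. The lagged differences are typically of order one, so comparing sizes suggests that $\theta(u)=o(|u|^{1-\rho})$ is needed. In fact the threshold is the square root of the pull when $p\ge3$. There is an explicit constant $c_*$ such that the rates of MS persist if $|u|^{\rho-1}|\theta(u)|^2$ is bounded and its long local averages are eventually below $r/c_*$. For a pull of exactly the stated strength, any larger value permits transience. When $p=2$ and the errors are symmetric, the threshold is the cube root of the pull. Both results have counterparts for $\rho=2$.

To see what is involved, consider the model
$$\Delta y_t=\frac{A}{(1+|y_{t-1}|)^a}\bigl\{\cos(y_{t-1})\,\Delta y_{t-1}-\sin(|y_{t-1}|)\,\Delta y_{t-2}\bigr\}+\varepsilon_t,\qquad\varepsilon_t\sim N(0,1).\tag{2}$$
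It has no pull at all. Freezing its coefficients at any level gives a linear model with a unit root and no drift, and every constant sequence solves the noise-free recursion. Nevertheless, (2) is geometrically ergodic when $a=0$ and $A>0$ is small. When $a=1/2$, it has a stationary distribution if $A^2>\sqrt e$ and none if $A^2<\sqrt e$.

Heuristically, a shock $\varepsilon_{t-1}$ moves $y_t$ by an extra amount $\theta_1\varepsilon_{t-1}$. This alters the coefficient $\theta_2(y_t)$ that multiplies the same shock one period later. A drift proportional to $\theta_1\theta_2'$ results, and it accumulates when $(\theta_1,\theta_2)$ travels around a loop. With one lagged difference there is no such loop, and for symmetric errors the first effect is cubic.

First-order versions of (1) were treated by Fort and Moulines (2003) and Douc et al. (2004), and Klokov (2007) gave lower bounds for their mixing rates. Meitz and Saikkonen (2023) allow ARCH errors but keep the $\pi_j$ constant. The closest general results concern the problem of Lamperti (1960, 1963) on a half-strip; see Georgiou and Wade (2014), Lo and Wade (2017), and da Costa et al. (2023). There the auxiliary state $w$ lies in a finite or compact set, and the critical case requires a drift of the form $d(w)+e(w)/u+o(1/u)$. Here $w$ is unbounded, and in the corresponding case $\rho=2$ the drift contains a centered term of order $|u|^{-1/2}$ or $|u|^{-1/3}$.

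Noise-induced motion in a periodic medium is known in physics as the ratchet effect (Büttiker, 1987; Reimann, 2002). Cline and Pu (2001) stress that noise can decide the stability of a time series, and Conley et al. (1997) show that growing volatility can induce stationarity. Our proofs build on Lamperti's criteria and the perturbed test function method (Kushner, 1984). To our knowledge, the thresholds and the homoskedastic unit root examples below are new.

Section 2 collects the Markov chain notions we need, and Section 3 gives the model. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm and the associated matrix norm, $\top$ for the transpose, $*$ for the conjugate transpose, and $\mathrm i$ for the imaginary unit. Also, $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$ and $x_+=x\vee0$.

## 2 Markov chains and rates of ergodicity

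A Markov chain with transition kernel $P$ is *$(f,r)$-ergodic* if it has a stationary distribution $\pi$ with $\pi(f)<\infty$ and
$$r(n)\sup_{|f_0|\le f}|P^nf_0(x)-\pi(f_0)|\to0\quad\text{for $\pi$-almost all }x.$$
We use the following known result in the form of Theorem 1 of MS.

**Theorem 1** (Meyn and Tweedie, 2009; Douc et al., 2004). *Let the chain be $\psi$-irreducible and aperiodic. Suppose that*
$$PV\le V-\phi(V)+b\mathbf 1_C,\tag{3}$$
*where $V\ge1$, $b<\infty$, $\phi$ is concave and increasing, and $C$ is a petite set on which $V$ is bounded. Then the chain is $(f,r)$-ergodic with*

1. *$f=V$ and $r(n)=e^{c'n}$ for some $c'>0$, if $\phi(v)=cv$ with $c>0$;*
2. *$f=V^{1/2}$ and $r(n)=\exp\{c'n^{1/(1+\alpha)}\}$ for some $c'>0$, if $\phi(v)=c(v+v_0)/\ln^\alpha(v+v_0)$ with $c,v_0,\alpha>0$;*
3. *$f=V^{1-\delta(1-\alpha)}$ and $r(n)=n^{\delta-1}$ for all $\delta\in[1,1/(1-\alpha)]$, if $\phi(v)=cv^\alpha$ with $0<c\le1$ and $0\le\alpha<1$.*

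It is convenient to name the conclusions of MS. Consider a chain on $\mathbb R^p$ driven by errors $\varepsilon_t$. It has *property $\mathrm P(\rho,s)$* if it is $(f,r)$-ergodic with $f(x)=1+|x|^{s-\delta\rho}$ and $r(n)=n^{\delta-1}$ for all $\delta\in[1,s/\rho]$. In particular, $\mathrm P(2,2)$ is ergodicity in total variation.

For $1\le\rho<2$, the chain *has the rates of index $\rho$* if both of the following hold.

- It has property $\mathrm P(\rho,s)$ for every $s\ge2$ with $E|\varepsilon_1|^s<\infty$.
- If $E\exp\{\beta_0|\varepsilon_1|^{\kappa_0}\}<\infty$ for some $\beta_0>0$ and $\kappa_0\in(0,1]$, it is $(f,r)$-ergodic with $f(x)=\exp\{c|x|^b\}$ and $r(n)=\exp\{cn^{b/\rho}\}$ for some $c>0$, where $b=\kappa_0\wedge(2-\rho)$.

For $\rho=\kappa_0=1$ the second statement is geometric ergodicity. We call the chain *transient* if it tends to infinity almost surely from every initial state.

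## 3 Model and assumptions

Let $p\ge2$, $q=p-1$ and $\varpi(z)=1-\pi_1z-\dots-\pi_qz^q$. With $u_t$ as in (1), put $w_t=(\Delta y_t,\dots,\Delta y_{t-q+1})$ and $X_t=(u_t,w_t)$. The model is
$$\Delta y_t=\sum_{j=1}^q\{\pi_j+\theta_j(u_{t-1})\}\Delta y_{t-j}+h(X_{t-1})+\varepsilon_t.\tag{4}$$

**Assumption 1.** The polynomial $\varpi$ has no zeros in $|z|\le1$. The function $\theta:\mathbb R\to\mathbb R^q$ is bounded and measurable. The function $h:\mathbb R^p\to\mathbb R$ is measurable and locally bounded, and $h(x)=o(|x|)$ as $|x|\to\infty$.

**Assumption 2.** The errors are IID and independent of $X_0$, with mean zero and variance $\sigma^2$. They have a positive density $f_\varepsilon\in C^3$ with $\int(1+e^4)|f_\varepsilon^{(j)}(e)|\,de<\infty$ for $0\le j\le3$.

Assumption 2 asks for more smoothness than MS do. It covers the normal distribution and Student's $t$ with more than four degrees of freedom, which are the error distributions in their simulations.

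Since $\varpi(1)\ne0$, $X_t$ is an invertible linear function of $(y_t,\dots,y_{t-p+1})$. Let $\Pi$ be the companion matrix with first row $(\pi_1,\dots,\pi_q)$, and let $\iota=(1,0,\dots,0)$. For $x=(u,w)$ and $e\in\mathbb R$ write
$$x[e]=(u+e,\ \Pi w+e\iota),\qquad F(x)=\theta(u)^\top w.$$
Then (4) is the Markov chain
$$X_t=X_{t-1}[F(X_{t-1})+h(X_{t-1})+\varepsilon_t].\tag{5}$$

The positive results assume that the pull is at least $r|u|^{1-\rho}$:
$$\limsup_{|u|\to\infty}\ \sup_w\ |u|^{\rho-1}\operatorname{sgn}(u)h(u,w)\le-r.\tag{6}$$
The counterexamples assume that it is at most this large:
$$\limsup_{|u|\to\infty}\ \sup_w\ |u|^{\rho-1}|h(u,w)|\le r.\tag{7}$$
Both hold for $h=-ru/(1+|u|^\rho)$, the introductory example of MS. For $\rho\ge1$, every regression function in their Theorems 2 and 3 whose function $g$ satisfies $g(u)/u\to1$ fits (4) and (6) with $\theta=0$. No nonzero $\theta$ satisfies their Assumption 1(ii.a), as is seen by fixing $u$ and letting $w$ grow.

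We next define the critical constant. Let $\varphi(k)=Ee^{\mathrm ik\varepsilon_1}$, and let $\gamma_n$ be the autocovariances of the stationary autoregression with polynomial $\varpi$ and errors $\varepsilon_t$. Let $\Gamma_n$ be the $q\times q$ matrix with $(i,j)$ entry $\gamma_{n+i-j}$. Set
$$R(k)=\sum_{n\ge1}\varphi(k)^n\Gamma_n,\qquad S(k)=\frac{\mathrm ik}2\{R(k)-R(k)^*\},\qquad c_*=\max_{k\in\mathbb R}|S(k)|.\tag{8}$$
The matrix $S(k)$ is Hermitian. The maximum exists because $S$ is continuous and $k\varphi(k)\to0$ as $|k|\to\infty$.

**Proposition 1.** *Under Assumptions 1 and 2, $c_*=0$ if and only if $p=2$ and either $\pi_1=0$ or $\varepsilon_1$ is symmetric.*

Finally, we measure $\theta$ by its asymptotic local mean square
$$m_\rho(\theta)=\liminf_{\ell\to\infty}\ \limsup_{|u|\to\infty}\ \frac{|u|^{\rho-1}}{\ell}\int_u^{u+\ell}|\theta(v)|^2\,dv.$$

## 4 Results

Assumptions 1 and 2 hold throughout this section. Whenever a theorem asserts that a function $\theta$ exists, it can be chosen infinitely differentiable and with $\sup|\theta|$ as small as desired.

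### 4.1 Quadratic case

**Theorem 2.** *Let $1<\rho\le2$ and $r>0$.*

*(i) Suppose that (6) holds, $\theta(u)=O(|u|^{-(\rho-1)/2})$, and $\tilde r=r-c_*m_\rho(\theta)>0$. If $\rho<2$, the chain has the rates of index $\rho$. If $\rho=2$, it has property $\mathrm P(2,s)$ for every $s\ge2$ such that $E|\varepsilon_1|^s<\infty$ and $2\tilde r>(s-1)\sigma^2$.*

*(ii) Suppose that (7) holds and $c_*>0$. Let $m>0$ and $\tilde r=r-c_*m$. There is a function $\theta(u)=O(|u|^{-(\rho-1)/2})$ with $m_\rho(\theta)=m$ for which the following holds. If $\rho<2$, the chain is transient when $\tilde r<0$. If $\rho=2$, it has no stationary distribution when $2\tilde r<\sigma^2$, and it is transient when $2\tilde r<-\sigma^2$.*

Thus, in the worst case, level dependence lowers the pull from $r$ to exactly $r-c_*m_\rho(\theta)$. For $\rho=2$, the inequality in part (i) is condition (iii) of Theorem 3 of MS with $\tilde r$ in place of $r$. Part (i) needs no continuity of $\theta$, and $\theta$ may be any bounded measurable function on a compact interval.

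### 4.2 Cubic case

When $c_*=0$, larger perturbations are harmless.

**Theorem 3.** *Let $p=2$, and suppose that $\pi_1=0$ or that $\varepsilon_1$ is symmetric. Let $1<\rho\le2$ and $r>0$.*

*(i) If (6) holds and $\theta(u)=o(|u|^{-(\rho-1)/3})$, the conclusions of Theorem 2(i) hold with $\tilde r=r$.*

*(ii) If (7) holds, there is a function $\theta(u)=O(|u|^{-(\rho-1)/3})$ for which the chain is transient.*

By Proposition 1, Theorems 2 and 3 give the critical exponent for every polynomial $\varpi$ and every error distribution allowed by the assumptions. For $p=2$ and $\pi_1\ne0$, any asymmetry of the errors changes it from $(\rho-1)/3$ to $(\rho-1)/2$.

### 4.3 Exact unit root

If $h=0$, model (4) can be written as $y_t=\sum_{j=1}^p\phi_j(u_{t-1})y_{t-j}+\varepsilon_t$ with $\sum_j\phi_j(u)=1$ for all $u$. A first-order model of this form is a random walk. Higher-order models can be ergodic.

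**Theorem 4.** *Let $h=0$ and let $\varepsilon_1$ be symmetric. Put $d=2$ if $p\ge3$, and $d=3$ if $p=2$.*

*(i) For every $\rho\in[1,2)$ there is a function $\theta(u)=O(|u|^{-(\rho-1)/d})$ for which the chain has the rates of index $\rho$. In particular, if $Ee^{\beta_0|\varepsilon_1|}<\infty$ for some $\beta_0>0$, some $\theta$ makes the chain geometrically ergodic.*

*(ii) Let $p\ge3$ and consider functions $\theta(u)=O(|u|^{-1/2})$. If $m_2(\theta)<\sigma^2/(2c_*)$, there is no stationary distribution. Every value above $\sigma^2/(2c_*)$ equals $m_2(\theta)$ for some such function that makes the chain ergodic.*

*(iii) Let $p=2$. If $\theta(u)=o(|u|^{-1/3})$, there is no stationary distribution. Some function $\theta(u)=O(|u|^{-1/3})$ makes the chain ergodic.*

## 5 Illustrative examples

### 5.1 Example of ESTAR type

Section 5.3 of MS uses the norm of the whole lag vector as a transition variable, and observes that their assumptions fail if $u_{t-1}$ is used instead. Consider therefore
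$$u_t=\Bigl(1-\frac{r}{1+|u_{t-1}|^\rho}\Bigr)u_{t-1}+e^{-\gamma u_{t-1}^2}\sum_{j=1}^pb_jy_{t-j}+\varepsilon_t,\qquad r,\gamma>0,\quad1<\rho<2.$$
The sum equals $c_0u_{t-1}+c_1^\top w_{t-1}$ for some $c_0$ and $c_1$. Hence this is model (4) with
$$h=-\frac{ru}{1+|u|^\rho}+c_0ue^{-\gamma u^2},\qquad\theta(u)=c_1e^{-\gamma u^2}.$$
Condition (6) holds and $m_\rho(\theta)=0$. Under Assumption 2, Theorem 2(i) gives the rates of index $\rho$ for all values of $b_1,\dots,b_p$.

### 5.2 Example with rotating coefficients

Take $p=3$, $\pi_1=\pi_2=0$ and standard normal errors, so that $u_t=y_t$. Then
$$S(k)=\frac{ke^{-k^2/2}}2\begin{pmatrix}0&\mathrm i\\-\mathrm i&0\end{pmatrix},\qquad c_*=|S(1)|=\frac1{2\sqrt e}.\tag{9}$$

**Proposition 2.** *Let $A>0$ in model (2).*

1. *If $a=0$ and $A$ is sufficiently small, the chain is geometrically ergodic.*
2. *If $0<a<1/2$, it is ergodic at the rate $\exp\{cn^{(1-2a)/(1+2a)}\}$ for some $c>0$.*
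3. *If $a=1/2$ and $A^2>\sqrt e$, it has property $\mathrm P(2,s)$ for $2\le s<1+A^2/\sqrt e$.*
4. *If $a=1/2$ and $A^2<\sqrt e$, or if $a>1/2$, it has no stationary distribution.*

*Now reverse the sign of the sine term and add the pull $-ry_{t-1}/(1+|y_{t-1}|^\rho)$, where $r>0$, $1<\rho<2$ and $a=(\rho-1)/2$. The chain has the rates of index $\rho$ if $A^2<2r\sqrt e$, and it is transient if $A^2>2r\sqrt e$.*

## 6 Conclusions

For $1<\rho\le2$ and smooth error densities, we have found how much level dependence in the short-run coefficients the results of MS can tolerate. We have also shown that a unit root at every level, with no intercept and constant error variance, does not imply nonstationarity.

We have not decided the cases of equality in Theorems 2 and 4(ii), or found the critical amplitude in the cubic case. Transition variables other than $u_{t-1}$ and nonsmooth error densities are also left open.

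## Appendix

The $p$-step transition density of $(y_t,\dots,y_{t-p+1})$ is a product of $p$ values of $f_\varepsilon$, and it is bounded away from zero on compact sets. Hence $X_t$ is Lebesgue-irreducible and aperiodic, compact sets are small, and any stationary distribution is equivalent to Lebesgue measure. Positive constants $c$ and $C$ may change from line to line. All functions are measurable.

### A.1 Criteria of Lamperti type

Call $Z:\mathbb R^p\to\mathbb R$ *coarsely Lipschitz* if $|Z(x)-Z(x')|\le C(1+|x-x'|)$. For such a function and $X_0=x$, write
$$Z(X_1)=Z(x)+\mu_Z(x)+\xi,\qquad\mu_Z=PZ-Z.$$
Then $E\xi=0$ and $|\xi|\le C(1+|\varepsilon_1|)$, so $\sigma_Z^2(x)=E\xi^2$ is bounded. The next lemma adapts classical arguments to our setting.

**Lemma A.1.** *Let $Z$ be coarsely Lipschitz and unbounded above. In (a) and (b), assume also that $Z(x)\ge1\vee c|x|$. Limits are taken as $Z(x)\to\infty$.*

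*(a) If $1\le\rho<2$ and $\limsup Z^{\rho-1}\mu_Z<0$, the chain has the rates of index $\rho$.*

*(b) If $s\ge2$, $E|\varepsilon_1|^s<\infty$ and $\limsup\{2Z\mu_Z+(s-1)\sigma_Z^2\}<0$, it has property $\mathrm P(2,s)$.*

*(c) If $\liminf\{2Z\mu_Z-\sigma_Z^2\}>0$, it is transient.*

*(d) If $\liminf\{2Z\mu_Z+\sigma_Z^2\}>0$, it has no stationary distribution.*

**Proof.** Let $G(z)$ be $|z|^s$ with $s$ as in (b), or $z_+^2$, or $(z\vee1)^{-\delta}$ with $0<\delta<1$. Then, uniformly in $x$,
$$EG(z+\xi)=G(z)+\tfrac12G''(z)\{\sigma_Z^2+o(1)\},\qquad z\to\infty.\tag{A.1}$$
On $|\xi|\le z/2$ this follows from Taylor's formula and dominated convergence. On the complement, the remainder has expectation $o(1)$ in the first two cases and $O(z^{-4})$ in the third.

*Polynomial rates.* Put $\tilde\mu=\mu_Z\vee(-1)$. Since $0<Z(X_1)\le Z+\tilde\mu+\xi$, (A.1) gives, for large $|x|$,
$$PZ^s-Z^s\le\tfrac s2Z^{s-2}\{2Z\tilde\mu(1+o(1))+(s-1)\sigma_Z^2+o(1)\}\le-cZ^{s-\rho}.$$
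This holds under (a), and under (b) with $\rho=2$. As $PZ^s$ is locally bounded, Theorem 1 applies with $V=Z^s$ and $\phi(v)=cv^{1-\rho/s}$.

*Exponential rates in (a).* Let $G(z)=\exp(\beta z^b)$ with $\beta$ small, and $V=G(Z)$. For large $|x|$ we have $1\le Z(X_1)\le z+\xi$, where $z=Z-c_0Z^{1-\rho}$ and $c_0>0$ is fixed. Use Taylor's formula on $|\xi|\le z/2$ and Markov's inequality elsewhere, together with $G''(y)\le\beta^2y^{2b-2}G(y)$ and $G(z+\xi)\le G(z)e^{\beta|\xi|^b}$. This gives
$$EG(z+\xi)\le G(z)\{1+C\beta^2z^{2b-2}+Cz^{-2}\},$$
with $C$ independent of small $\beta$. Concavity of $z^b$ gives $G(z)\le V\exp(-\beta bc_0Z^{b-\rho})$. Since $2b-2\le b-\rho\le0$ and $b-\rho>-2$, a small $\beta$ yields $PV\le V-cV(\ln V)^{1-\rho/b}$ outside a compact set. Apply Theorem 1.

*Part (c).* Let $G(z)=(z\vee1)^{-\delta}$ and $\tilde\mu=\mu_Z\wedge1$. By monotonicity and (A.1),
$$PG(Z)-G(Z)\le-\tfrac\delta2Z^{-\delta-2}\{2Z\tilde\mu(1+o(1))-(1+\delta)\sigma_Z^2+o(1)\}.$$
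For small $\delta$ and large $M$ this is nonpositive on $\{Z>M\}$. Both $\{Z>M\}$ and its complement have positive Lebesgue measure. By optional stopping, a chain started in the first set has positive probability of never leaving it. The chain is therefore not recurrent, and each compact set is visited finitely often (Meyn and Tweedie, 2009, Theorems 8.0.1 and 8.0.2).

*Part (d).* With $G(z)=z_+^2$ and the same $\tilde\mu$, we get $PZ_+^2\ge Z^2+c$ on $\{Z>M\}$ for large $M$. Hence $V=(Z\vee M)^2$ satisfies $PV-V\ge c\mathbf 1_{\{Z>M\}}$.

Define $G_N$ by $G_N(0)=0$ and $G_N'(z)=2\{z\wedge(2N-z)\}_+$, and let $V_N=G_N(Z\vee M)$, a bounded function. On $\{Z\le M\}$ we have $PV_N\ge V_N$. On $\{Z>M\}$ we have $\mu_Z\ge-C/Z$, and $G_N''\ge-2$ gives
$$PV_N\ge G_N(Z+\mu_Z)-\sigma_Z^2\ge V_N-C$$
uniformly in $N$. Also $PV_N-V_N\to PV-V$ pointwise. If $\pi$ were stationary, Fatou's lemma would give $0=\lim\pi(PV_N-V_N)\ge c\,\pi(Z>M)>0$. ∎

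### A.2 From an effective drift to ergodicity

Choose a norm on $\mathbb R^q$ and $\alpha\in(0,1)$ such that $\|\iota\|=1$ and $\|\Pi w\|\le\alpha\|w\|$. For $0<\lambda\le1$ and $0\le a\le1/2$, put
$$\eta(u)=\lambda(1+|u|)^{-a},\qquad\tau(x)=\eta(u)(1+\|w\|),\qquad\mathsf C=\{x:(1-\alpha)\|w\|\le4|u|\}.$$
We have $\eta(u+e)\le2\eta(u)$ for $|e|\le(1+|u|)/2$. For all $e$,
$$\eta(u+e)\le\eta(u)(1+|e|)^{1/2},\qquad\Bigl|\int_u^{u+e}\eta\Bigr|\le4\eta(u)|e|.\tag{A.2}$$
For $|e|>(1+|u|)/2$, the last bound follows by comparison with $2\lambda\int_0^{|e|/2}v^{-a}dv$.

A *corrector of order $i$*, with constant $C_0$, is a function
$$\chi(x)=\chi^\circ(x)+\int_0^u\psi(v)\,dv,\qquad|\chi^\circ|\le C_0\tau^i,\quad|\psi|\le C_0\eta^i.$$
For $i\le3$ and $0\le j\le3$, define
$$P_j\chi(x)=\frac{\partial^j}{\partial v^j}E\chi(x[v+\varepsilon_1])\Big|_{v=0}=(-1)^j\int\chi(x[e])f_\varepsilon^{(j)}(e)\,de.$$
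The derivatives fall on the density, so $\chi$ need not be smooth. The operator $P_0$ is the kernel of the linear unit root model. Terms $o(1/|u|)$ below are uniform over the stated subset of $\mathsf C$, but may depend on all the data.

**Lemma A.2.** *Let $\nu\in\{3,4\}$. For $1\le i<\nu$, let $\chi_i$ be a corrector of order $i$ with constant $C_0$. Suppose that $|\theta(u)|\le C_0\eta(u)$ for large $|u|$. Suppose also that a function $\mu$ with $|\mu(u)|\le C_0\eta(u)$ satisfies, on $\mathsf C\cap\{\tau\le1\}$,*
$$\Bigl|F-\mu+\sum_{i=1}^{\nu-1}\Bigl\{\sum_{j=0}^{\nu-1-i}\frac{F^j}{j!}P_j\chi_i-\chi_i\Bigr\}\Bigr|\le C_0\tau^\nu+o(1/|u|).\tag{A.3}$$
*For each $\epsilon\in(0,1)$ there are $C_1,\eta_1>0$, depending only on $\epsilon,C_0,\varpi,f_\varepsilon$, such that the following holds if $\lim_{|u|\to\infty}\eta(u)<\eta_1$. Put*
$$d^\pm(x)=\operatorname{sgn}(u)\{h(x)+\mu(u)\}\pm\{\epsilon|h(x)|+C_1\eta(u)^\nu\},$$
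*and take limits as $|u|\to\infty$, uniformly in $w$.*

*(a) If $1\le\rho<2$ and $\limsup|u|^{\rho-1}d^+<0$, the chain has the rates of index $\rho$.*

*(b) If $a>0$, $s\ge2$, $E|\varepsilon_1|^s<\infty$ and $\limsup2|u|d^+<-(s-1)\sigma^2$, it has property $\mathrm P(2,s)$.*

*(c) If $a>0$ and $\liminf2|u|d^->\sigma^2$ along one of the two half-lines, it is transient.*

*(d) If $a>0$ and $\liminf2|u|d^->-\sigma^2$ along one of the two half-lines, it has no stationary distribution.*

**Proof.** In Steps 1 and 2, $x\in\mathsf C$, $|u|$ is large, and constants depend only on $\epsilon,C_0,\varpi,f_\varepsilon$. We have $|F|\le C\eta\|w\|$ and $h=o(|u|)$. For small $\eta_1$ this gives $|F+h|\le|u|/4$. We will also use
$$\tau(x[e])\le\begin{cases}2\tau+2\eta|e|,&|e|\le|u|/2,\\C(1+|e|),&|e|>|u|/2,\end{cases}\qquad\int_{|e|>|u|/4}(1+|e|)^3|f_\varepsilon^{(j)}(e)|\,de=o(1/|u|).\tag{A.4}$$
Let $\Lambda(z)=z^\nu\wedge z$ for $z\ge0$.

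**Step 1: A corrected level.** Write $\chi_i=\chi_i^\circ+\Psi_i$, where $\Psi_i$ is the integral part. Put $\chi^\circ=\sum\chi_i^\circ$ and $\Psi=\sum\Psi_i$, and define
$$H(x)=u+\Psi(u)+\hat\chi(x),\qquad\hat\chi=(\chi^\circ\wedge1)\vee(-1).$$
By (A.2), $|\Psi(u+e)-\Psi(u)|\le C\eta|e|$. Thus $H$ is coarsely Lipschitz, and for small $\eta_1$ we have $|u|/2\le\operatorname{sgn}(u)H\le2|u|$ for large $|u|$ and all $w$. Since $|\hat\chi|\le C(\tau\wedge1)$, (A.4) gives
$$|PH-H-h-\mu|\le C\tau+C\eta|h|+o(1/|u|).\tag{A.5}$$

We need a better bound when $\tau<\tau_0$ and $|h|<1$, where $\tau_0\le1$ is small enough to ensure $|F|\le1$. The difference $\hat\chi-\chi^\circ$ vanishes unless $\tau\ge c$, so it is bounded by $C(\tau^3\wedge\tau^\nu)$ everywhere. By (A.4), replacing $\hat\chi$ by $\chi^\circ$ changes $PH-H$ by at most $C\tau^\nu+o(1/|u|)$.

Next, for $|v|\le2$ and $1\le j\le3$, the identity $\int f_\varepsilon^{(j)}=0$ and (A.4) give
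$$\Bigl|\frac{\partial^j}{\partial v^j}E\chi_i(x[v+\varepsilon_1])\Bigr|=\Bigl|\int\{\chi_i(x[v+e])-\Psi_i(u)\}f_\varepsilon^{(j)}(e)\,de\Bigr|\le C\tau^i+o(1/|u|).$$
Move $v$ from $F+h$ to $F$ by the mean value theorem, and then expand around $v=0$. This yields
$$\Bigl|P\chi_i-\sum_{j=0}^{\nu-1-i}\frac{F^j}{j!}P_j\chi_i\Bigr|\le C\tau|h|+C\tau^\nu+o(1/|u|).$$
By (A.3), a bound of the same form holds for $|PH-H-h-\mu|$.

The constants so far do not depend on $\tau_0$ or $\eta_1$, so we may assume $C\tau_0\le\epsilon/4$ and $C\eta_1\le\epsilon/4$. In the remaining cases use (A.5). If $\tau\ge\tau_0$, then $\tau\le\tau_0^{-3}\Lambda(\tau)$. If $\tau<\tau_0$ and $|h|\ge1$, then $C\tau\le\epsilon|h|/4$. Hence, throughout $\mathsf C$,
$$|PH-H-h-\mu|\le\tfrac\epsilon2|h|+C\Lambda(\tau)+o(1/|u|).\tag{A.6}$$

**Step 2: Controlling the lagged differences.** Define the Lipschitz functions
$$\omega(x)=\eta(u)\Bigl(\|w\|\wedge\frac{4|u|}{1-\alpha}\Bigr),\qquad J_1=\Lambda(\omega),\qquad J_2=(\|w\|-|u|)_+.$$
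The derivative of $e\mapsto\omega(x[e])$ is bounded by $C\eta(u+e)$. On $\mathsf C$ we have $\omega(x[0])\le\alpha\omega(x)$, $|F|\le C\omega$ and $\tau=\omega+\eta$. Fix $\alpha<\alpha_1<\alpha_2<1$. By (A.2), for small $\eta_1$,
$$\omega(X_1)\le\alpha_1\omega(x)+C\eta(|h|+|\varepsilon_1|).$$
We have $\Lambda(\alpha_1z+z')\le\alpha_2\Lambda(z)+C\Lambda(z')$, as follows by treating the case $z'\le(\alpha_2-\alpha_1)z$ and its complement separately. Also $\Lambda(z+z')\le2^\nu\{\Lambda(z)+\Lambda(z')\}$. Therefore
$$PJ_1-J_1\le-c\Lambda(\tau)+C\eta|h|+C\eta^\nu.$$

For small $\eta_1$ we have $2|F|\le(\alpha_1-\alpha)\|w\|$, and hence
$$J_2(X_1)\le\alpha_1J_2(x)+\{2|h|+2|\varepsilon_1|-(1-\alpha_1)|u|\}_+.$$
Thus $PJ_2\le J_2+o(1/|u|)$.

Put $J=B_1J_1+B_2J_2$. Choose $B_1$ large enough to absorb the term $C\Lambda(\tau)$ in (A.6), and then decrease $\eta_1$. For every fixed $B_2\ge1$ we obtain, on $\mathsf C$,
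$$|PH-H-h-\mu|+PJ-J\le\epsilon|h|+C_1\eta^\nu-\Lambda(\tau)+o(1/|u|).\tag{A.7}$$

**Step 3: Outside the cone.** For every $e$ we have $\|\Pi w+e\iota\|-|u+e|\le\alpha\|w\|+|u|$. Hence, for $x\notin\mathsf C$,
$$J_2(X_1)-J_2(x)\le-\tfrac12(1-\alpha)\|w\|.$$
For large $x\notin\mathsf C$, Assumption 1 gives $E|X_1-x|=O(\|w\|)$. The coarsely Lipschitz function $|H|+B_1J_1$ therefore has drift $O(\|w\|)$. Choose $B_2$ so that $Z^+=1+|H|+J$ has drift at most $-1$ at all large $x\notin\mathsf C$. Note that $Z^+\ge1\vee c|x|$.

**Step 4: Completing the proof.** On $\mathsf C$, $H(X_1)$ has the sign of $u$ unless $|\varepsilon_1|>|u|/4$, in which case $|H(X_1)|\le C|\varepsilon_1|$. So $P|H|-|H|=\operatorname{sgn}(u)(PH-H)+o(1/|u|)$, and (A.7) gives
$$\mu_{Z^+}\le d^+-\Lambda(\tau)+o(1/|u|)\quad\text{on }\mathsf C.$$
Since $Z^+$ is comparable to $|u|$ on $\mathsf C$, Lemma A.1(a) proves (a).

For (b), take any sequence of states tending to infinity. After passing to a subsequence, one of the following two cases occurs.

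- The states lie outside $\mathsf C$, or $\tau\ge c$, or $|h|\ge c$. Then $\mu_{Z^+}\le-c'<0$ eventually, so $Z^+\mu_{Z^+}\to-\infty$. When $|h|\ge c$ we use that $d^+<0$ forces $\operatorname{sgn}(u)h=-|h|$.
- The states lie in $\mathsf C$, $\tau\to0$ and $h\to0$. Then $\|w\|=o(|u|)$ and $Z^+/|u|\to1$. Moreover, $Z^+(x[F+h+e])-Z^+(x[0])-\operatorname{sgn}(u)e\to0$ for each $e$. By dominated convergence, $\sigma^2_{Z^+}\to\sigma^2$.

This verifies the hypothesis of Lemma A.1(b).

For (c) and (d), let $\varsigma=\pm1$ be the sign of the half-line and put $Z^-=\varsigma H-J$. Taking $w=0$ shows that $Z^-$ is unbounded above. If $Z^-\to\infty$, then $\varsigma u\to\infty$ and $J_2\le2|u|$, so $x\in\mathsf C$. By (A.7),
$$\mu_{Z^-}\ge d^-+\Lambda(\tau)+o(1/|u|).$$
Argue along subsequences as before, now using $d^-\ge-C/|u|$. Either $Z^-\mu_{Z^-}\to\infty$, or $Z^-/|u|\to1$ and $\sigma^2_{Z^-}\to\sigma^2$. Parts (c) and (d) of Lemma A.1 finish the proof. ∎

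### A.3 Correctors for measurable coefficients

Let $W=\sum_{n\ge0}\Pi^n\iota\,\varepsilon_{-n}$, built from copies of the errors that are independent of $\varepsilon_1$. Then $W_1=\Pi W+\iota\varepsilon_1$ has the law of $W$, and $\Gamma_n=E[WW^\top](\Pi^\top)^n$. Write
$$\bar G(u)=EG(u,W),\qquad Tg(u)=Eg(u+\varepsilon_1).$$
For $i=1,2$, let $\mathcal P_i$ consist of the polynomials in $w$ of degree at most $i$ whose coefficients are functions of $u$ bounded by $C\eta^i$. Call $g:\mathbb R\to\mathbb R$ *negligible of order $i$* if $g$ and one of its primitives are bounded by $C\eta^i$.

**Lemma A.3.** *Let $G\in\mathcal P_i$, and let $\bar G$ be negligible of order $i$. There is a corrector $\chi$ of order $i$ with $\chi^\circ\in\mathcal P_i$ and $\chi-P_0\chi=G$. Its constants depend only on $\varpi$, $f_\varepsilon$ and the constants in the hypotheses.*

**Proof.** Suppose the top homogeneous part $G_{\rm top}$ of $G$ has degree $j\ge1$. By (A.2), the $n$th term of
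$$\sum_{n\ge0}EG_{\rm top}(u+\varepsilon_1+\dots+\varepsilon_n,\ \Pi^nw)$$
has coefficients bounded by $C(1+n)\alpha^n\eta^i$. The sum lies in $\mathcal P_i$, and its image under $I-P_0$ is $G_{\rm top}$ plus terms of lower degree in $\mathcal P_i$. Repeating this step, we find $\tilde\chi\in\mathcal P_i$ such that $g=G-(I-P_0)\tilde\chi$ depends on $u$ only. Averaging over $W$ gives
$$g(u)=\bar G(u)+E\{\tilde\chi(u+\varepsilon_1,W_1)-\tilde\chi(u,W_1)\}.$$
The last term has the primitive $E\int_u^{u+\varepsilon_1}\tilde\chi(v,W_1)\,dv$. By (A.2) and $E\varepsilon_1^4<\infty$, this is bounded by $C\eta^i$. So $g$ is negligible, with primitive $g_1$ say. It remains to solve $(I-T)\chi=g$.

Let $Q\psi(u)=\int\psi(u+v)\kappa(v)\,dv$, where $\kappa(v)=E(\varepsilon_1-v)_+$ for $v>0$ and $\kappa(v)=E(v-\varepsilon_1)_+$ for $v<0$. Taylor's formula gives $(T-I)\Xi=Q\Xi''$ whenever $\Xi'$ is Lipschitz.

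We use the weighted Wiener lemma (Gelfand et al., 1964). It states that an operator $\psi\mapsto c\psi+\int\psi(\cdot+v)\kappa_1(v)\,dv$ with $\int(1+|v|)|\kappa_1|<\infty$ has an inverse of the same form if its symbol $c+\int e^{\mathrm ikv}\kappa_1(v)\,dv$ has no zero on $\mathbb R\cup\{\infty\}$.

The operator $I-T+Q$ is of this form, with symbol $(1-\varphi(k))(1+k^{-2})$. The symbol equals $\sigma^2/2$ at zero and $1$ at infinity, and it does not vanish elsewhere because $|\varphi(k)|<1$. Let $U$ be the inverse. By (A.2), $U$ preserves bounds of the form $C\eta^i$. Thus $\chi=Ug-\int_0^uUg_1$ is a corrector of order $i$, and
$$(I-T)\chi=(I-T)Ug+QUg=g.\qquad∎$$

Suppose now that $|\theta|\le C\eta$. Since $\bar F=0$, the lemma gives $\chi_1$ with $(I-P_0)\chi_1=F$. The coefficient of $w$ in $\chi_1$ is the unique bounded solution of $c=\theta+\Pi^\top Tc$, namely $\sum_{n\ge0}(\Pi^\top)^nT^n\theta$. Hence $G_2=FP_1\chi_1$ belongs to $\mathcal P_2$, and $\bar G_2=g_\theta$, where
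$$g_\theta(u)=\theta(u)^\top\int K(v)\theta(u+v)\,dv,\qquad K=-\sum_{n\ge1}\Gamma_nf_n'.\tag{A.8}$$
Here $f_n$ is the density of $\varepsilon_1+\dots+\varepsilon_n$. Note that $\int(1+v^2)|K(v)|\,dv<\infty$ and $\int K(v)e^{\mathrm ikv}dv=\mathrm ikR(k)$, whose Hermitian part is $S(k)$.

If $g_\theta-\mu$ is negligible of order 2, the lemma also gives $\chi_2$ with $(I-P_0)\chi_2=G_2-\mu$. The left side of (A.3) then vanishes for $\nu=3$.

**Proof of Proposition 1.** If $q\ge2$, then
$$R_{12}(0)-R_{21}(0)=\sum_{n\ge1}(\gamma_{n-1}-\gamma_{n+1})=\gamma_0+\gamma_1>0.$$
By continuity, $S(k)\ne0$ for small $k\ne0$. If $q=1$, then $R=\gamma_0\pi_1\varphi/(1-\pi_1\varphi)$ and $S(k)=-k\gamma_0\pi_1\operatorname{Im}\varphi(k)/|1-\pi_1\varphi(k)|^2$. This vanishes identically exactly when $\pi_1=0$ or $\varphi$ is real. ∎

**Proof of Theorem 2(i).** Take $\lambda=1$ and $a=(\rho-1)/2$. For fixed $\ell$, let $I_u=[u,u+\ell]$ and $\mu(u)=\ell^{-1}\int_{I_u}g_\theta$. The function $\mu-g_\theta$ has the primitive $\ell^{-1}\int_0^\ell\int_u^{u+v}g_\theta(z)\,dz\,dv$, so it is negligible of order 2. Thus Lemma A.2 applies with $\nu=3$.

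Put $\vartheta=\theta\mathbf 1_{I_u}$. Since $\int g_\vartheta$ is real, Plancherel's theorem gives
$$\Bigl|\int g_\vartheta\Bigr|=\frac1{2\pi}\Bigl|\int\hat\vartheta(k)^*S(k)\hat\vartheta(k)\,dk\Bigr|\le c_*\int_{I_u}|\theta|^2.$$
The difference $\int_{I_u}g_\theta-\int g_\vartheta$ involves only pairs with $z\in I_u$ and $z+v\notin I_u$. For given $v$, these points $z$ have measure at most $|v|$. By (A.2), the difference is at most $C\sup_{I_u}\eta^2$ in absolute value, with $C$ independent of $\ell$. For any $\epsilon>0$ we can therefore choose $\ell$ so that
$$\limsup|u|^{\rho-1}|\mu(u)|\le c_*m_\rho(\theta)+\epsilon.\tag{A.9}$$
By (6), $\limsup|u|^{\rho-1}d^+\le-\tilde r+\epsilon(r+1)$. Take $\epsilon$ small and apply Lemma A.2(a) or (b). ∎

**Proof of Theorem 3(i).** Take $a=(\rho-1)/3$ and any $\lambda\in(0,1]$. Condition (A.3) concerns only large $|u|$. We may therefore build the correctors from $\theta\mathbf 1_{\{|u|>M\}}$, where $M$ is so large that this function is bounded by $\eta$. Denote it again by $\theta$.

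Since $q=1$ and $S=0$, the kernel $K$ is odd. Hence $g_\theta$ has the primitive
$$\int_0^\infty K(v)\int_{u-v}^u\theta(z)\theta(z+v)\,dz\,dv,$$
which is bounded by $\eta(u)^2\int_0^\infty|K(v)|v(1+v)\,dv$. So $g_\theta$ is negligible of order 2. Lemma A.2 applies with $\nu=3$, $\mu=0$, and constants independent of $\lambda$. By (6),
$$\limsup|u|^{\rho-1}d^+\le-(1-\epsilon)r+C_1\lambda^3.$$
Choose first $\epsilon$ and then $\lambda$ small. ∎

### A.4 The constructions

Fix $k\ne0$. Let $\mathcal T$ be the space of polynomials in $w$ of degree at most three whose coefficients are trigonometric polynomials in $u$ with frequencies in $k\mathbb Z$. For $G\in\mathcal T$, let $\langle G\rangle$ be the average of $\bar G$ over a period. Then $\langle P_0G\rangle=\langle G\rangle$.

The operator $P_0$ preserves each frequency $\xi$ and is block triangular with respect to the degree. Its diagonal block of degree $j$ has spectral radius at most $|\varphi(\xi)|\alpha^j$, which is below one unless $\xi=j=0$. Hence $(I-P_0)\chi=G-\langle G\rangle$ has a unique solution in $\mathcal T$ with $\langle\chi\rangle=0$. The solution map preserves frequencies and does not raise the degree.

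Let $\vartheta:\mathbb R\to\mathbb R^q$ be a trigonometric polynomial with frequencies in $k\mathbb Z$, and put $\Phi=\vartheta(u)^\top w$. Define successively
$$G_1=\Phi,\qquad G_2=\Phi P_1\zeta_1,\qquad G_3=\Phi P_1\zeta_2+\tfrac12\Phi^2P_2\zeta_1,$$
where $\zeta_i$ is the solution corresponding to $G_i$. Put $D_i(\vartheta)=\langle G_i\rangle$. This is homogeneous of degree $i$ in $\vartheta$, and $D_1=0$. The calculation leading to (A.8) shows that $D_2(\vartheta)$ is the average of $g_\vartheta$. In particular,
$$D_2(\vartheta)=\tfrac12z^*S(k)z\qquad\text{for }\vartheta(u)=\operatorname{Re}(ze^{\mathrm iku}),\quad z\in\mathbb C^q.\tag{A.10}$$
Distinct harmonics contribute additively, so $D_2$ vanishes identically when $c_*=0$.

**Lemma A.4.** *Let $\vartheta_+$ and $\vartheta_-$ be two such trigonometric polynomials, and suppose that $\theta=\eta\vartheta_\pm$ for large $\pm u$. Then the hypotheses of Lemma A.2 hold with $\nu=4$, a constant $C_0$ independent of $\lambda$, and*
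$$\mu=D_2(\vartheta_\pm)\eta^2+D_3(\vartheta_\pm)\eta^3\qquad\text{for }\pm u>0.$$

**Proof.** On each half-line take $\chi_i=\eta^i\zeta_i$, with $\zeta_i$ built from the corresponding $\vartheta_\pm$. For $|e|\le|u|/2$ we have $|\eta(u+e)^i-\eta(u)^i|\le C\eta(u)^i|e|/|u|$. Together with (A.4), this gives, on $\mathsf C\cap\{\tau\le1\}$,
$$|P_j\chi_i-\eta^iP_j\zeta_i|\le C\tau/|u|+o(1/|u|).$$
Up to such an error, the expression in (A.3) equals $\sum_{i=1}^3\eta^i\{G_i-(I-P_0)\zeta_i\}-\mu=0$. Finally, $\tau/|u|\le\tau^4+|u|^{-4/3}$. ∎

**Lemma A.5.** *If $c_*=0$, there are $k$ and $\vartheta$ with $D_3(\vartheta)\ne0$. By homogeneity, $D_3$ then takes every real value.*

**Proof.** By Proposition 1, $q=1$ and $\pi_1EW^3=0$. Put $Y(k)=2\varphi(k)\{1-\varphi(k)\}+k\varphi'(k)$. Then
$$\frac d{dk}\,\frac{k^2\varphi(k)}{1-\varphi(k)}=\frac{kY(k)}{\{1-\varphi(k)\}^2}.$$
The function being differentiated tends to $2/\sigma^2$ at zero. It tends to $0$ at infinity because $f_\varepsilon''$ is integrable. So we can fix $k>0$ with $Y(k)\ne0$.

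Take $\vartheta=\vartheta^0+\vartheta^N$, where
$$\vartheta^0(u)=\operatorname{Re}(ze^{\mathrm iku}),\qquad\vartheta^N(u)=\cos(Nku)+\cos((N+1)ku),$$
and let $N\to\infty$. A superscript $0$ marks objects built from $\vartheta^0$ alone.

Give $\mathcal T$ the $\ell^1$ norm of the coefficients in the basis $e^{\mathrm i\xi u}w^j$. This norm is submultiplicative. By the Riemann–Lebesgue lemma, the restrictions of $P_0,P_1,P_2$ to frequency $\xi$ tend to zero as $|\xi|\to\infty$. In particular, these operators and the solution map are bounded on $\mathcal T$.

It follows that $P_j\zeta_1=P_j\zeta_1^0+o(1)$ for $j=1,2$, and so
$$G_2=G_2^0+\vartheta^NwP_1\zeta_1^0+o(1).$$
The middle term has only frequencies of modulus at least $(N-1)k$. Hence $P_1\zeta_2=P_1\zeta_2^0+o(1)$, and
$$G_3=\Phi P_1\zeta_2^0+\tfrac12\Phi^2P_2\zeta_1^0+o(1).$$
In this expression, terms without a factor $\vartheta^N$ have frequencies that are odd multiples of $k$. Terms with one such factor have high frequencies. Both kinds have mean zero. Also, $(\vartheta^N)^2$ equals $1+\cos ku$ plus high frequencies. Therefore
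$$D_3(\vartheta)\to\tfrac12\langle\cos(ku)\,w^2P_2\zeta_1^0\rangle.$$

Write $\varphi=\varphi(k)$ and $\beta=-\mathrm i\varphi'(k)/(1-\varphi)$. Direct substitution gives
$$\zeta_1^0=\operatorname{Re}\frac{ze^{\mathrm iku}(w+\beta)}{1-\pi_1\varphi},\qquad E\zeta_1^0(x[v+\varepsilon_1])=\operatorname{Re}\frac{ze^{\mathrm ik(u+v)}(\pi_1\varphi w+\varphi v+\beta)}{1-\pi_1\varphi}.$$
Differentiating twice in $v$ and using $\pi_1EW^3=0$, we find
$$D_3(\vartheta)\to\frac{\gamma_0}4\operatorname{Re}\frac{\mathrm ikzY(k)}{(1-\pi_1\varphi)(1-\varphi)}.$$
This is nonzero for a suitable $z$. ∎

In the next three proofs, $\theta$ is $\eta\vartheta_\pm$ multiplied by a smooth cutoff that vanishes on $[-M,M]$ and equals one outside $[-M-1,M+1]$. Its supremum is small if $a>0$ and $M$ is large, or if $a=0$ and $\lambda$ is small.

**Proof of Theorem 2(ii).** Choose $k$ with $|S(k)|=c_*$. Let $z$ be an eigenvector of $S(k)$ with eigenvalue $\varsigma c_*$, where $\varsigma=\pm1$, and with $|z|^2=2m$. Take $\lambda=1$, $a=(\rho-1)/2$ and $\vartheta_\pm=\operatorname{Re}(ze^{\mathrm iku})$. Then $m_\rho(\theta)=m$, and $D_2=\varsigma c_*m$ by (A.10). Lemma A.4 and (7) give
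$$\liminf_{\varsigma u\to\infty}|u|^{\rho-1}d^-\ge c_*m-(1+\epsilon)r=-\tilde r-\epsilon r.$$
Take $\epsilon$ small and apply Lemma A.2(c) and (d). ∎

**Proof of Theorem 3(ii).** Take $\lambda=1$ and $a=(\rho-1)/3$. By Lemma A.5, choose $\vartheta_+=\vartheta_-$ with $D_3=2r+\sigma^2$. Since $D_2=0$, we get $\liminf_{u\to\infty}u^{\rho-1}d^-\ge\sigma^2$. Apply Lemma A.2(c). ∎

**Proof of Theorem 4.** Fix $D>0$. We first choose $\vartheta_\pm$ with $D_d(\vartheta_\pm)=\mp D$. For $p=2$, use Lemma A.5 and recall that $D_2=0$. For $p\ge3$, symmetry makes $R(k)$ real, so $S(k)$ has purely imaginary entries and its spectrum is symmetric about zero. At a maximizing $k$, both $c_*$ and $-c_*$ are eigenvalues. Use (A.10) with eigenvectors satisfying $|z|^2=2D/c_*$.

By Lemma A.4,
$$d^+\le-D\eta^d+C\eta^{d+1},\tag{A.11}$$
with $C$ independent of $\lambda$. Take $a=(\rho-1)/d$, with $\lambda=1$ if $\rho>1$ and $\lambda$ small if $\rho=1$. Lemma A.2(a) proves (i). For $\rho=2$ and $D>\sigma^2/2$, Lemma A.2(b) gives $\mathrm P(2,2)$. Since $m_2(\theta)=D/c_*$ when $p\ge3$, this proves the existence statements in (ii) and (iii).

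For nonexistence in (ii), use the correctors from the proof of Theorem 2(i) with $\rho=2$; they do not involve $h$. By (A.9),
$$\liminf2|u|d^-\ge-2c_*m_2(\theta)-2\epsilon>-\sigma^2$$
for small $\epsilon$. In (iii), the correctors from the proof of Theorem 3(i) give $\liminf2|u|d^-\ge-2C_1\lambda^3>-\sigma^2$ for small $\lambda$. Lemma A.2(d) applies in both cases. ∎

**Proof of Proposition 2.** Let $\vartheta_\pm(u)=(\cos u,\mp\sin u)$, which corresponds to $z=(1,\pm\mathrm i)$. By (9) and (A.10), $D_2(\vartheta_\pm)=\mp c_*$.

If $a=0$, take $\lambda=A$; then (A.11) holds with $d=2$ and $D=c_*$. If $0<a\le1/2$, take $\lambda=1$ and replace $\vartheta_\pm$ by $A\vartheta_\pm$; then $D=c_*A^2$. Parts 1–3 follow from Lemma A.2(a) and (b), with $\rho=1+2a$ and $\kappa_0=1$. Part 4 follows from Theorem 4(ii).

For the last model, $m_\rho(\theta)=A^2$, so Theorem 2(i) gives the first claim. Reversing the sine gives $D_2=c_*A^2$ on the positive half-line. The second claim then follows as in the proof of Theorem 2(ii). ∎
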